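# Lossless Causal Partitioning of Linear Models with Hidden Confounders by Logarithmic Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Causal partitioning divides a large variable set into overlapping parts along the cuts of a superstructure. Existing guarantees either exclude hidden confounders or require the cut to be a conditional independence. We show that in linear structural equation models every cut can be used, with hidden confounders and feedback allowed, if covariances are merged instead of graphs. We assume that the superstructure contains all directly linked or confounded pairs, that every subset of the equations is uniquely solvable, and that the noise variances are generic. If $k$ vertices meet all cut edges, then two parts with an overlap of $\lfloor\log_2k\rfloor+2$ hops determine the whole covariance matrix. This is exactly optimal: with one hop fewer, there are instances where no method recovers the partial ancestral graph from the parts. For many parts, balls of radius $2\log_2n+5$ suffice on every $n$-vertex superstructure. Parts of constant size suffice on grids, and on graphs of bounded degree and treewidth. Without linearity, no constant overlap suffices even on a cycle.

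**Index Terms**—Causal discovery, causal partitioning, hidden confounders, superstructure, covariance completion.

## I. Introduction

Causal partitioning aims to learn a large causal model while examining only a few variables at a time. The CPA method of Zhang et al. [1] builds a superstructure, finds a small separator through an edge cut of the adjoint graph, and adds the one-hop neighbors of the separator to both sides. One hop is enough there because two non-adjacent vertices of a directed acyclic graph are d-separated by the parents of one of them.

Hidden confounders break this argument. Conditioning on a variable can open a chain of confounded variables that runs through the whole graph. Even on a cycle, two different models can have the same conditional independence (CI) relations inside both parts, for any fixed overlap (Proposition 1). This leaves a basic question: can a confounded system be cut without losing causal information, and how much overlap does it take?

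We answer it for linear models with generic noise variances, under the assumptions of Section III. The graph is not assumed known, and its coefficients need not be identifiable. The contributions are as follows.

- **The exact overlap for two parts.** For cuts of size $k$, an overlap of $\lfloor\log_2k\rfloor+2$ hops always determines the covariance matrix, and one hop fewer can fail for every method (Theorems 1 and 4).
- **A merging rule for many parts.** The rule uses only linear algebra and allows the parts to overlap in cycles (Theorem 2). It gives parts of radius $O(\log n)$ on every superstructure, and of constant radius when spheres grow at an exponential rate below 2.
- **Stability.** For Gaussian data, $O(\log n)$ samples per part give any fixed accuracy in operator norm, provided that part sizes, overlaps and certain condition numbers stay bounded (Theorem 3).

Any learner that uses second moments can be run on the merged matrix. Variables that share no part therefore never have to be measured together. These results concern information and samples. We claim no speed-up of the final learner.

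## II. Related Work

*Causal partitioning.* Recursive decomposition [2], SADA [3], CPA [1] and causal expansion [4] assume that the full system has no hidden confounder. DiCoLa [5] removes this assumption by splitting along a tripartition with $A\perp B\mid C$. No such tripartition exists in a faithful model whose confounded pairs connect all the variables, however sparse it is. Our results apply to that case.

*Overlapping data sets.* Tillman and Spirtes [6] find the graphs consistent with the CI relations of overlapping variable sets. Tsamardinos et al. [7] predict correlations between variables never measured together, for particular structures. We ask which overlaps determine everything.

*Covariance completion.* Local covariances determine an undirected Gaussian graphical model [8]. Rank bounds for blocks of a structural covariance matrix follow from trek separation [9]. Formula (2) below is the classical skeleton decomposition [10]. It has been used to assemble low-rank matrices [11] and quantum states [12] from overlapping pieces, under rank conditions on the overlaps. What is new here is the proof that the rank condition holds at a logarithmic radius in a whole class of causal models, the optimality of that radius, and the merging of parts that are not arranged in a tree.

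## III. Preliminaries

Let $G$ be a connected undirected graph on the set $V$ of $n\ge2$ observed variables. Distances and closed neighborhoods $N[x]$ refer to $G$.

**Definition 1 (Linear model).** A linear model with superstructure $G$ is a system $X=\Lambda^{T}X+\varepsilon$ with $\Omega=\mathrm{Cov}(\varepsilon)$ positive definite, such that

1) $\Lambda_{xy}=\Omega_{xy}=0$ whenever $x\ne y$ are non-adjacent in $G$;
2) every principal submatrix of $\Phi=I-\Lambda$ is nonsingular.

Its covariance matrix is
$$\Sigma=\Phi^{-T}\Omega\,\Phi^{-1}.\tag{1}$$

The mixed graph of the model has $x\to y$ when $\Lambda_{xy}\neq0$, and $x\leftrightarrow y$ when $\Omega_{xy}\ne0$. A bidirected edge represents hidden confounding, and a pair may carry both kinds of edge. Condition 2 holds in every acyclic model, and for almost all coefficients of a cyclic one. The noise need not be Gaussian.

A statement holds *for generic variances* if, for every choice of $\Lambda$ and of the off-diagonal entries of $\Omega$, it holds for Lebesgue-almost every admissible diagonal of $\Omega$. No genericity of the causal coefficients is required.

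**Definition 2 (Lossless partitioning).** A family of parts $W_1,\dots,W_m\subseteq V$ is *lossless* if one measurable rule, depending only on $G$ and the parts, computes $\Sigma$ from the blocks $\Sigma_{W_iW_i}$ for all linear models with superstructure $G$ and generic variances.

An acyclic model is *faithful* if its vanishing partial correlations are exactly its m-separations. This holds for almost all parameters [13]. For such a model, a graph obtained by deleting pairs that pass low-order tests, as in [1], is a valid superstructure. Moreover, FCI [14] computes the partial ancestral graph (PAG) from $\Sigma$, so a lossless partitioning determines the PAG.

For $A\subseteq V$ put $B=V\setminus A$. The *cut size* $k(A)$ is the least number of vertices that meet all edges between $A$ and $B$. Define
$$U_j(A)=\{x\in A:\mathrm{dist}(x,B)\ge j\},\qquad L_j(A)=U_j(A)\setminus U_{j+1}(A).$$
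We omit the argument $A$ when it is clear. Let $A^{\rho}=L_1\cup\dots\cup L_\rho$ be the vertices of $A$ within $\rho$ hops of $B$, and define $B^\rho$ symmetrically. Norms are Euclidean or operator norms, $\|f\|_S$ is the norm of $f$ restricted to $S$, and $^+$ denotes the pseudoinverse. Local vectors and matrices are padded with zeros when needed. Throughout, $h\ge0$ is an integer.

## IV. Lossless Causal Partitioning

### A. How Deep a Dependence Can Hide

For a vector $g$, the entries of $f=\Phi^{-1}g$ are the total effects of the noise terms on $g^TX$. The entries of $\Omega f$ are the covariances of $g^TX$ with the noise terms. Confounding can cancel these covariances where the effects are nonzero. The next lemma shows that this cannot continue far from the cut, because each layer of cancellation halves the dimension that survives.

**Lemma 1.** Let $k(A)<2^{h+1}$. For generic variances, every $f\in\mathbb R^V$ satisfying
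$$\Phi f=0\text{ on }A,\qquad \Omega f=0\text{ on }L_2\cup\dots\cup L_{h+1},\qquad \sum_{x\in U_{h+2}}f_x(\Omega f)_x=0$$
vanishes on $U_{h+2}$.

**Lemma 2.** Let $k(A)<2^{h+1}$ and $\rho=h+2$. For generic variances, a linear combination of $X_B$ that is uncorrelated with $X_{A^\rho}$ is uncorrelated with $X_A$.

### B. Two Parts and Recursive Partitioning

**Theorem 1.** Let $k(A)\le k$ with $k\geq1$, and let $\rho=\lfloor\log_2k\rfloor+2$. The parts $V_1=A\cup B^\rho$ and $V_2=B\cup A^\rho$ are lossless. For generic variances,
$$\Sigma_{AB}=\Sigma_{AB^\rho}\,(\Sigma_{A^\rho B^\rho})^{+}\,\Sigma_{A^\rho B}.\tag{2}$$

If $M$ is a vertex separator and is placed on one side, the cut size is at most $|M|$. So the partitioning of [1] becomes lossless under hidden confounding once $M$ is expanded by $\lfloor\log_2|M|\rfloor+2$ hops.

**Corollary 1.** Let $G$ have maximum degree $\Delta\ge2$. Suppose that $V$ is bisected recursively into singletons, and that every set $A$ produced has $k(A)\le k$. Then there is a lossless family of $n-1$ parts, each of size at most $6\Delta^2k^{1+\log_2\Delta}$.

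A graph of treewidth $w$ has such a recursive bisection with $k\le w+1$ [15]. For bounded degree and treewidth, the size of the parts is therefore independent of $n$.

### C. Many Parts

A grid has no small balanced cut. The next construction needs only that each vertex lie deep inside a region with a small boundary.

**Definition 3 (Layout).** An *$h$-layout* is a family of regions $A_1,\dots,A_m\subseteq V$, with complements $B_i$, such that $k(A_i)<2^{h+1}$ for all $i$ and every vertex lies in some $U_{h+4}(A_i)$. With $\rho=h+2$, its *parts* are $W_i=A_i\cup B_i^{\rho}$. Its *cores* are $C_i=U_{h+3}(A_i)$.

**Algorithm 1: Merging local covariances**

*Input:* an $h$-layout, the blocks $\Sigma_{W_iW_i}$, and a threshold $\theta$, which is zero for exact blocks.

1. For each $i$, find the left singular vectors of $\Sigma_{A_iB_i^\rho}$ whose singular values exceed $\theta$. Let $\Pi_i$ be the orthogonal projector onto their orthogonal complement in $\mathbb R^{A_i}$.
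2. Form $K=\sum_i\Pi_i$ and $R=\sum_i\Sigma_{A_iA_i}\Pi_i$.
3. Return $RK^{-1}$.

The range of $\Pi_i$ consists of the combinations of variables in $A_i$ that are uncorrelated with everything outside $A_i$. The main point is that these combinations span $\mathbb R^V$.

To quantify this, suppose that each region meets at most $q$ regions, itself included. Let $\beta=\max(\|\Phi\|,\|\Phi^{-1}\|,\|\Omega\|)$. Let $\kappa\ge1$ be the least constant such that, for all $i,j$,
$$\Phi f=0\text{ on }A_i\cap A_j\ \Longrightarrow\ \|f\|_{C_i\cap C_j}\le\kappa\,\|\Omega f\|_{U_2(A_i\cap A_j)}.\tag{3}$$
This is a local constant: each inequality involves only the rows of $\Phi$ and $\Omega$ indexed by $A_i\cap A_j$.

**Lemma 3.** For an $h$-layout and generic variances, $\kappa$ is finite and $K\succeq\mu I$, where $\mu=(25q\kappa^2\beta^{10})^{-1}$.

**Theorem 2.** The parts of every $h$-layout are lossless. For generic variances, Alg. 1 with exact blocks returns $\Sigma$.

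**Corollary 2.** Let $r\ge3$. Suppose that for every vertex, fewer than $2^{r-2}$ vertices are at distance exactly $r$ from it. Then the balls of radius $2r-1$ are lossless. So is any partition of $V$ whose blocks are expanded by $2r-1$ hops.

The condition always holds for $r=\lfloor\log_2n\rfloor+3$. If spheres of radius $r$ have size $O(\gamma^r)$ with $\gamma<2$, it holds for an $r$ independent of $n$. On the square grid it holds for $r=7$.

### D. Finite Samples

**Theorem 3.** Consider an $h$-layout and generic variances. Let $\sigma\in(0,\|\Sigma\|]$ be a lower bound on the nonzero singular values of all blocks $\Sigma_{A_iB_i^\rho}$. Suppose that each $\Sigma_{W_iW_i}$ is estimated with error at most $\delta\le\sigma\mu/(4q)$. Then Alg. 1 with $\theta=\sigma/2$ returns $\hat\Sigma$ with
$$\|\hat\Sigma-\Sigma\|\le\frac{10\,q\,\|\Sigma\|}{\sigma\mu}\,\delta.\tag{4}$$
For centered Gaussian data and parts of size at most $s$, an error of at most $\epsilon\le\|\Sigma\|$ is achieved with probability $1-\alpha$ from
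$$O\!\left(\frac{q^2\|\Sigma\|^4\,(s+\log(2m/\alpha))}{\sigma^2\mu^2\epsilon^2}\right)$$
samples per part. The parts may be sampled separately.

The bound is logarithmic in the number of parts when $q,s,\beta,\kappa$ and $1/\sigma$ stay bounded. Genericity makes $\kappa$ and $1/\sigma$ finite, but does not make them small.

## V. Limits of Partitioning

The radius in Theorem 1 cannot be reduced, even for acyclic Gaussian models and even if only the PAG is wanted.

**Theorem 4.** For every $k\ge1$ there are a superstructure $G$, a set $A$ with $k(A)\le k$, and two acyclic mixed graphs $H,H'$ on $G$ with the following properties.

1) The PAGs of $H$ and $H'$ have different skeletons.
2) After any null sets are removed from the two parameter spaces, there remain Gaussian distributions of $H$ and $H'$ with identical marginals on $A\cup B^\rho$ and on $B\cup A^\rho$, for every $\rho\le\lfloor\log_2k\rfloor+1$.

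The two covariance matrices in the proof differ only for one pair of variables, at distance $\lfloor\log_2n\rfloor+1$. Thus the general $O(\log n)$ radius of Corollary 2 also has the optimal order.

The last result shows that neither the use of covariances nor linearity can be dropped.

**Proposition 1.** Let $G$ be the cycle $x_1\cdots x_n$ and let $1<j<n$. Let $H_1$ have the edges $x_i\to x_{i+1}$ for all $i<n$, and $x_i\leftrightarrow x_{i+1}$ for all $i<n$ other than $j$. Let $H_2$ have in addition $x_1\leftrightarrow x_n$.

1) The two graphs have different PAGs, but the same m-separations within every set that misses $x_j$ or $x_n$.
2) There are discrete distributions, generated by and faithful to $H_1$ and $H_2$ respectively, that have the same marginal on every such set.

Cut a long cycle into two arcs with $x_j$ and $x_n$ at their midpoints. Merging local PAGs then fails for any fixed overlap, while three hops suffice for (2).

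## VI. Conclusion

For linear models with generic noise variances, hidden confounders and feedback do not prevent causal partitioning. They raise the overlap needed for a cut of size $k$ to exactly $\lfloor\log_2k\rfloor+2$ hops in the worst case. We have not determined whether a constant radius suffices on all superstructures of bounded degree. Corollary 2 gives only $O(\log n)$ on expanders, and the example in Theorem 4 has a vertex of large degree.

## VII. Appendices

Appendix organization:

- Appendix VII-A: Proof of Lemma 1
- Appendix VII-B: Proof of Lemma 2
- Appendix VII-C: Proof of Theorem 1
- Appendix VII-D: Proof of Corollary 1
- Appendix VII-E: Proof of Lemma 3
- Appendix VII-F: Proof of Theorem 2 and Corollary 2
- Appendix VII-G: Proof of Theorem 3
- Appendix VII-H: Proof of Theorem 4
- Appendix VII-I: Proof of Proposition 1

We repeatedly use the fact that the $x$-th entries of $\Phi f$, $\Phi^Tf$ and $\Omega f$ depend only on the values of $f$ on $N[x]$.

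### A. Proof of Lemma 1

**Lemma 1.** If $k(A)<2^{h+1}$, then for generic variances the three conditions on $f$ force $f=0$ on $U_{h+2}$.

*Proof.* For $1\le j\le h+1$, let $F_j$ be the space of restrictions to $U_j$ of the vectors $f$ such that $\Phi f=0$ on $A$ and $\Omega f=0$ on $L_2\cup\dots\cup L_j$. It does not depend on the variances $\Omega_{xx}$ with $x\in U_{j+1}$.

The first condition gives $f_A=-\Phi_{AA}^{-1}\Phi_{AB}f_B$. The nonzero entries of $\Phi_{AB}$ lie in a total of $k(A)$ rows and columns. Hence $\dim F_1\le k(A)$.

Fix $j\le h$ and the variances on $L_2\cup\dots\cup L_j$. Let $P:F_j\to\mathbb R^{L_{j+1}}$ be the restriction map, and let $p$ be its rank. We bound $\dim F_{j+1}$ in two ways.

1) We have $\Phi f=0$ on $U_{j+2}$, and $\Phi_{U_{j+2}U_{j+2}}$ is nonsingular. So the values of $f$ on $L_{j+1}$ determine those on $U_{j+2}$. The restriction of $F_j$ to $U_{j+1}$ thus has dimension $p$. It contains $F_{j+1}$, so $\dim F_{j+1}\le p$.

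2) All neighbors of $L_{j+1}$ lie in $U_j$, so $f\mapsto(\Omega f)_{L_{j+1}}$ is a linear map on $F_j$. It equals $DP+Q$, where $D$ is the diagonal matrix of variances on $L_{j+1}$ and $Q$ does not depend on $D$. Choose a nonzero $p\times p$ minor of $P$. The same minor of $DP+Q$ is a polynomial in $D$ whose term of degree $p$ is nonzero. Hence $DP+Q$ has rank at least $p$ for almost every $D$. Since $F_{j+1}$ is the restriction of its kernel to $U_{j+1}$, we get $\dim F_{j+1}\le\dim F_j-p$.

Adding the two bounds gives $2\dim F_{j+1}\le\dim F_j$. By Fubini's theorem this holds for all $j\le h$, for almost every diagonal. Therefore $\dim F_{h+1}\le k(A)/2^h<2$.

If $F_{h+1}$ vanishes on $U_{h+2}$, we are done. Otherwise it is spanned by a vector $f^*$ that is nonzero on $U_{h+2}$. The number
$$c=\sum_{x\in U_{h+2}}f^*_x(\Omega f^*)_x$$
is a nonconstant affine function of the variances on $U_{h+2}$, so $c\ne0$ almost everywhere. A vector satisfying the first two conditions equals $tf^*$ on $U_{h+1}$ for some $t$. The third condition gives $t^2c=0$, so $t=0$. □

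### B. Proof of Lemma 2

**Lemma 2.** Let $k(A)<2^{h+1}$ and let the variances be generic. If $g$ is supported on $B$ and $d=\Sigma g$ vanishes on $A^{h+2}$, then $d$ vanishes on $A$.

*Proof.* Put $f=\Phi^{-1}g$. Then $\Phi f=0$ on $A$, and (1) gives $\Omega f=\Phi^Td$. As $d=0$ on $L_1\cup\dots\cup L_{h+2}$, we have $\Omega f=0$ on $L_2\cup\dots\cup L_{h+1}$.

Write $U=U_{h+2}$. Since $d=0$ on $L_{h+1}$, we have $(\Omega f)_U=(\Phi_{UU})^Td_U$. The vector
$$\Phi_{UU}f_U=-\Phi_{UL_{h+1}}f_{L_{h+1}}$$
is supported on $L_{h+2}$, where $d$ vanishes. Thus
$$f_U^T(\Omega f)_U=(\Phi_{UU}f_U)^Td_U=0.$$
Lemma 1 gives $f=0$ on $U$.

It follows that $\Phi^Td=\Omega f=0$ on $U'=U_{h+3}$. Since $d=0$ on $L_{h+2}$, this reads $(\Phi_{U'U'})^Td_{U'}=0$. Hence $d_{U'}=0$. □

### C. Proof of Theorem 1

**Theorem 1.** If $k(A)\le k$ and $\rho=\lfloor\log_2k\rfloor+2$, then (2) holds for generic variances, and $V_1,V_2$ are lossless.

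*Proof.* Apply Lemma 2 with $h=\lfloor\log_2k\rfloor$. The matrices $\Sigma_{AB}$ and $\Sigma_{A^\rho B}$ have the same kernel, so $\Sigma_{AB}=T\Sigma_{A^\rho B}$ for some $T$. Exchanging $A$ and $B$ gives $\Sigma_{AB}=\Sigma_{AB^\rho}T'$ for some $T'$.

With $C=\Sigma_{A^\rho B^\rho}$, these imply
$$\Sigma_{AB^\rho}=TC,\qquad\Sigma_{A^\rho B}=CT',\qquad\Sigma_{AB}=TCT'.$$
Now (2) follows from $CC^+C=C$. Every block on its right side lies within a part, as do $\Sigma_{AA}$ and $\Sigma_{BB}$. □

### D. Proof of Corollary 1

**Corollary 1.** A recursive bisection with cut sizes at most $k$ yields $n-1$ lossless parts of size at most $6\Delta^2k^{1+\log_2\Delta}$.

*Proof.* Put $\rho=\lfloor\log_2k\rfloor+2$ and $\partial A=A^\rho\cup(V\setminus A)^\rho$. Whenever a set $A$ is split into $A_1$ and $A_2$, take the part
$$W=\partial A\cup\partial A_1\cup\partial A_2.$$
Each of these three sets lies within $\rho$ hops of at most $k$ vertices. Hence $|W|\le3k\cdot2\Delta^\rho$, which gives the stated size.

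We compute the covariance matrix of $A\cup\partial A$ from the bottom up. For a singleton $A$, this set lies in the part of its parent. Suppose that it has been computed for $A_1$ and $A_2$. By (2), for $i=1,2$ we then know a matrix $T_i$ with
$$\Sigma_{A_iy}=T_i\,\Sigma_{A_i^\rho y}\qquad\text{for all }y\notin A_i.$$
Since $A_i^\rho\subseteq W$, this determines $\Sigma_{A_1W}$ and $\Sigma_{A_2W}$. In particular $\Sigma_{A_1^\rho A_2}$ is known, and so is $\Sigma_{A_1A_2}=T_1\Sigma_{A_1^\rho A_2}$. We now know the covariance matrix of $A\cup W\supseteq A\cup\partial A$. At the root this is $\Sigma$. □

### E. Proof of Lemma 3

**Lemma 3.** For an $h$-layout and generic variances, $\kappa<\infty$ and $K\succeq(25q\kappa^2\beta^{10})^{-1}I$.

*Proof.* First, $k(A_i\cap A_j)\le k(A_i)+k(A_j)<2^{h+2}$ and $U_{h+3}(A_i\cap A_j)=C_i\cap C_j$. Apply Lemma 1 to $A_i\cap A_j$ with $h+1$ in place of $h$. Among the vectors with $\Phi f=0$ on $A_i\cap A_j$, the left side of the inequality in (3) vanishes whenever the right side does. These vectors form a finite-dimensional space, so $\kappa$ is finite.

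Second, apply Lemma 2 with the two sides exchanged. It gives
$$\mathrm{range}(\Pi_i)=\{\eta\in\mathbb R^{A_i}:\Sigma_{B_iA_i}\eta=0\}.\tag{5}$$

Fix $d\in\mathbb R^V$. Put $e_i=\Pi_id$ and $E^2=\sum_i\|e_i\|^2=d^TKd$. We must bound $\|d\|$ in terms of $E$.

1) *Local solutions.* By (5), the restriction of $d-e_i$ to $A_i$ lies in the column space of $\Sigma_{A_iB_i}$. Choose $g_i$ supported on $B_i$ with $\Sigma g_i=d-e_i$ on $A_i$, and put $f_i=\Phi^{-1}g_i$. Then
$$\Phi f_i=0\text{ on }A_i,\qquad\Omega f_i=\Phi^T(d-e_i)\text{ on }U_2(A_i).\tag{6}$$

2) *They nearly agree.* On $U_2(A_i\cap A_j)$ we have $\Omega(f_i-f_j)=\Phi^T(e_j-e_i)$. By (3),
$$\|f_i-f_j\|_{C_i\cap C_j}\le\kappa\beta(\|e_i\|+\|e_j\|).$$

3) *Gluing.* For each $x$ choose $i(x)$ with $x\in U_{h+4}(A_{i(x)})$, so that $N[x]\subseteq C_{i(x)}$. Define $f$ by letting $f_x$ be the $x$-th entry of $f_{i(x)}$. Let $u_i$ equal $f-f_i$ on $C_i$ and zero elsewhere. By step 2,
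$$\zeta^2:=\sum_i\|u_i\|^2\le\sum_{i,j:\,A_i\cap A_j\ne\emptyset}2\kappa^2\beta^2(\|e_i\|^2+\|e_j\|^2)\le4q\kappa^2\beta^2E^2.$$

4) *The glued vector is small.* If $i(x)=i$, then (6) gives
$$(\Phi f)_x=(\Phi u_i)_x,\qquad(\Phi^Td)_x=(\Omega f-\Omega u_i+\Phi^Te_i)_x.$$
The first identity yields $\|\Phi f\|\le\beta\zeta$, hence $\|f\|\le\beta^2\zeta$. The second then yields $\|\Phi^Td\|\le\beta^3\zeta+\beta\zeta+\beta E$.

Since $\beta,\kappa\ge1$, we conclude that
$$\|d\|\le2\beta^4\zeta+\beta^2E\le5\sqrt q\,\kappa\beta^5E.\qquad\square$$

### F. Proof of Theorem 2 and Corollary 2

**Theorem 2.** For an $h$-layout and generic variances, Alg. 1 returns $\Sigma$.

*Proof.* By (5), $\Sigma\Pi_i=\Sigma_{A_iA_i}\Pi_i$. Summing over $i$ gives $\Sigma K=R$, and $K$ is invertible by Lemma 3. The algorithm reads only blocks within the parts. □

**Corollary 2.** If all spheres of radius $r\ge3$ have fewer than $2^{r-2}$ vertices, the balls of radius $2r-1$ are lossless.

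*Proof.* Take $h=r-3$, and let $A_x$ be the ball of radius $r$ around $x$. Its sphere of radius $r$ meets all cut edges, so $k(A_x)<2^{h+1}$. Also $x\in U_{r+1}(A_x)=U_{h+4}(A_x)$. The balls therefore form an $h$-layout, whose parts are the balls of radius $r+h+2=2r-1$. Each of these lies in a block of any partition expanded by $2r-1$ hops. □

### G. Proof of Theorem 3

**Theorem 3.** Local errors of at most $\delta\le\sigma\mu/(4q)$ give the bound (4), and the stated number of Gaussian samples suffices.

*Proof.* Write $Y=\Sigma_{A_iB_i^\rho}$, and let $\hat Y$ be its estimate. Since $\delta\le\sigma/4$, Weyl's inequality shows that exactly $\mathrm{rank}(Y)$ singular values of $\hat Y$ exceed $\sigma/2$. Thus $\hat\Pi_i$ and $\Pi_i$ have equal rank.

From $\Pi_iY=0$ we get $\|\Pi_i\hat Y\|\le\delta$, and hence $\|\Pi_i(I-\hat\Pi_i)\|\le2\delta/\sigma$. For orthogonal projectors of equal rank, the last norm equals $\|\hat\Pi_i-\Pi_i\|$.

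Each vertex lies in at most $q$ regions. By the Cauchy–Schwarz inequality, a sum of matrices supported on the sets $A_i\times A_i$ has norm at most $q$ times the largest of their norms. Hence
$$\|\hat K-K\|\le\frac{2q\delta}{\sigma}\le\frac\mu2,\qquad\|\hat R-R\|\le q\delta+\frac{2q\|\Sigma\|\delta}{\sigma}.$$
In particular, $\|\hat K^{-1}\|\le2/\mu$. Now (4) follows from $\sigma\le\|\Sigma\|$ and
$$\hat\Sigma-\Sigma=\big[(\hat R-R)-\Sigma(\hat K-K)\big]\hat K^{-1}.$$

For $N\ge s+u$ centered Gaussian samples in dimension at most $s$, the sample covariance has error $O(\|\Sigma\|\sqrt{(s+u)/N})$ with probability at least $1-2e^{-u}$ [16, Sec. 4.7]. Take $u=\log(2m/\alpha)$ and $\delta=\epsilon\sigma\mu/(10q\|\Sigma\|)$, and use a union bound over the parts. □

### H. Proof of Theorem 4

**Theorem 4.** For every $k\geq1$, an overlap of $\lfloor\log_2k\rfloor+1$ hops can leave the PAG undetermined, whichever null sets of parameters are excluded.

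*Proof.* Put $h=\lfloor\log_2k\rfloor$. Take a complete binary tree of depth $2h+1$ with root $o$ and leaf set $Y$, together with two further vertices $v$ and $w$. For each internal vertex $x$, add
$$x\leftrightarrow\mathrm{left}(x),\qquad x\to\mathrm{right}(x).$$
Add $v\leftrightarrow o$, and add both $y\leftrightarrow w$ and $y\to w$ for all $y\in Y$. This is $H'$, and $G$ is its skeleton. Let $y^*$ be the rightmost leaf, and obtain $H$ by deleting $y^*\to w$.

Let $A$ consist of $v$ and the tree vertices of depth at most $h$. Then $k(A)\le2^h\le k$ and
$$\mathrm{dist}(v,B)=\mathrm{dist}(w,A)=h+2.$$
So for $\rho\le h+1$, neither part contains both $v$ and $w$.

1) *The PAGs differ.* In $H$, a collider-free path from $v$ must follow $v\leftrightarrow o\to\dots\to y^*$, and cannot leave this route without a collider. So $v$ and $w$ are marginally separated. In $H'$, consider the path
$$v\leftrightarrow o\leftrightarrow\mathrm{left}(o)\leftrightarrow\dots\leftrightarrow w.$$
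Its interior vertices are all colliders and ancestors of $w$. It is an inducing path, so no set separates $v$ and $w$ [17].

2) *A nonsingular matrix.* Let $S$ consist of $v$ and the internal tree vertices. The directed edges of the tree divide it into chains, one ending at each leaf. Each chain starts at $o$ or at a left child. Its *owner* is $v$ in the first case, and the tree parent of that child in the second. Ownership is a bijection between $S$ and $Y$.

Let $J=\mathrm{Cov}(\varepsilon_S,X_Y)=(\Omega\Phi^{-1})_{SY}$. Its determinant is a polynomial in the parameters that do not involve $w$. Evaluate it with all edge parameters equal to one and all variances equal to zero. Then $J_{xy}$ counts the bidirected neighbors of $x$ on the chain of $y$.

One such neighbor starts the chain owned by $x$. Any other is $v$, which lies on no chain, or the tree parent of $x$, which lies on a chain whose owner is strictly above $x$. Ordered by depth, with $v$ first, $J$ is therefore triangular with unit diagonal. So $\det J$ is a nonzero polynomial.

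3) *The covariances of $w$ are free in $H'$.* Fix the parameters not involving $w$, with $\det J\ne0$. Extend the covariance matrix of $V\setminus\{w\}$ by any row for $w$ that keeps it positive definite. There is a unique $\lambda\in\mathbb R^Y$ with
$$J\lambda=\mathrm{Cov}(\varepsilon_S,X_w).\tag{7}$$
The residual $\varepsilon_w=X_w-\lambda^TX_Y$ is uncorrelated with $\varepsilon_S$. Its covariances with $\varepsilon_Y$ are permitted by the edges $y\leftrightarrow w$. So the extension is a covariance matrix of $H'$, with uniquely determined parameters at $w$. Replacing these parameters by the row of $w$ is thus a smooth change of coordinates, with smooth inverse, on the set where $\det J\ne0$.

4) *$H$ is a coordinate slice.* We have $\varepsilon_v=X_v$, and the only nonzero entry in row $v$ of $J$ is $J_{vy^*}$. By (7), $\lambda_{y^*}=\Sigma_{vw}/J_{vy^*}$. In the new coordinates, $H$ is therefore the slice $\Sigma_{vw}=0$.

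Remove any null set from this slice and any null set from the whole space. By Fubini's theorem, almost every point of the slice remains, and so does the point obtained from it by setting $\Sigma_{vw}=t$, for almost every small $t$. The two resulting centered Gaussian distributions differ only in $\Sigma_{vw}$. They have the same marginals on both parts. □

### I. Proof of Proposition 1

**Proposition 1.** The graphs $H_1$ and $H_2$ have different PAGs. Sets that miss $x_j$ or $x_n$ cannot distinguish them by m-separations, nor by the marginals of suitable faithful discrete distributions.

*Proof.* The vertices $x_1$ and $x_n$ are separated by $x_j$ in $H_1$, and are adjacent in $H_2$. So the PAGs differ.

Call $(a,b,Z)$ *critical* if $Z$ separates $a$ and $b$ in $H_1$ but not in $H_2$. A connecting path in $H_2$ must then use the new edge. Since $x_n$ has no children, it follows that $x_n\in Z\cup\{a,b\}$. Every vertex is now an ancestor of $Z\cup\{a,b\}$.

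In $H_1$, join $a$ to $b$ using bidirected edges wherever possible. The only possible non-collider on this path is $x_j$. By the augmentation criterion for m-separation [18], separation requires $x_j\in Z$. So every critical triple involves both $x_j$ and $x_n$, which proves the first part.

For the second part we adapt the parity construction of Evans [19]. Fix a critical triple and put $T=\{a,b,x_j,x_n\}$. Place an independent fair bit on each bidirected edge of $H_2$, and let $\varepsilon_i$ be the sum modulo 2 of the bits at $x_i$. These edges form a spanning path, so $\varepsilon$ is uniform on the vectors of even weight. Set
$$X_1=\varepsilon_1,\qquad X_{i+1}=\varepsilon_{i+1}+\mathbf 1[x_i\notin T]\,X_i\pmod2.$$
This map is a bijection. Summing the equations shows that $X$ is uniform subject to the single constraint $\sum_{x_i\in T}X_i=0$. Its law $Q_T$ is uniform on every set not containing $T$, and it violates $a\perp b\mid Z$.

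Let $P$ be a discrete distribution generated by and faithful to $H_1$. One exists by [20], applied with a hidden parent on each bidirected edge. Give every variable one further coordinate for each critical triple, with the layers independent of each other and of $P$. In $P_1$ each new layer consists of independent fair bits. In $P_2$ it has the corresponding law $Q_T$.

A CI relation holds in a product of independent layers exactly when it holds in each layer. Hence $P_1$ is faithful to $H_1$, and $P_2$ is generated by and faithful to $H_2$. They agree on every set that misses $x_j$ or $x_n$. □
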